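# LOWER BOUNDS FOR INTERPOLATIVE DECOMPOSITION VIA PROXY POINTS IN AN ANNULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernels outside potential theory, the proxy point method is often run with its proxy points in an annulus along the inner boundary of the far field. We determine the accuracy of this choice as the error threshold $\varepsilon$ tends to zero, for concentric spherical domains in $\mathbb R^d$ and sufficiently dense point sets. The kernels are radial, with a singularity of type $|x-y|^{2\nu}$ and entire coefficients. They include Riesz kernels and Matérn kernels of noninteger order. If $\nu+d/2$ is not an integer, the maximum far-field error is $\varepsilon^{\theta+o(1)}$, where $\theta<1$ is an explicit harmonic measure that depends only on the radii. No other selection of proxy points in the annulus avoids this amplification, and thin annuli also waste rank by an unbounded factor. If $\nu+d/2$ is an integer, no power of $\varepsilon$ is lost. For the Gaussian kernel with an unbounded far field, the exponent is $1/2$.

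**Key words.** proxy point method, interpolative decomposition, lower bound, harmonic measure, Matérn kernel

## 1. Introduction

Fast algorithms for kernel matrices spend much of their setup time compressing blocks $K(X_0,Y_0)$, where $X_0$ and $Y_0$ lie in separated domains $\mathcal X$ and $\mathcal Y$. The proxy point method computes an interpolative decomposition (ID) of a smaller matrix $K(X_0,Y_p)$ and reuses its coefficients for all targets in $\mathcal Y$. For kernels from potential theory, Green's identity allows the proxy points $Y_p$ to lie on a surface [2, 8]. For covariance kernels, Minden, Damle, Ho, and Ying [9] thicken the surface to an annulus. Ying [17] uses layers of points in a similar way.

Xing and Chow [14] prove an error bound for general kernels in terms of a Lebesgue constant of $Y_p$. They make this constant small by selecting $Y_p$ from a dense sample of all of $\mathcal Y$, which is the expensive part of their scheme. In their Gaussian experiments, heuristic points in an annulus perform worse. This leaves open whether an annulus would suffice with more points or better chosen ones.

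In this paper, we show that in general it does not, and we compute the loss. For $d\ge2$ and $1<a<b<R<\infty$, let

$$\mathcal X=\{|x|\le1\},\qquad \mathcal Y=\{a\le|y|\le R\},\qquad Y_p\subset\mathcal S=\{a\le|y|\le b\}.\tag{1.1}$$

Consider a kernel of the form (2.1) below with $\nu+d/2\notin\mathbb Z$. With dense sources and proxy points, an ID with threshold $\varepsilon$ has maximum error $\varepsilon^{\theta+o(1)}$ in $\mathcal Y$, where

$$\theta=1-\frac{\int_{b^2}^{R^2}Q(T)^{-1/2}\,dT}{\int_1^{a^2}Q(T)^{-1/2}\,dT},\qquad Q(T)=T(T-1)(T-a^2)(T-b^2).\tag{1.2}$$

This is a two-sided estimate of the actual error in exact arithmetic (Theorem 4.3). Asymptotically, the method keeps the fraction $\theta$ of the requested digits. For $a=3$ and $R=7$, this fraction is about $0.545$ when $b=3.2$ and $0.631$ when $b=3.5$. If $\nu+d/2\in\mathbb Z$, the error is at most $\varepsilon^{1-o(1)}$. Thus $e^{-|x-y|}$ loses a fixed fraction of the digits in every even dimension and in no odd dimension.

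Section 5 shows that moving or reweighting the proxy points within $\mathcal S$ does not give a stable method. It also shows that compensating with a smaller threshold costs a factor of at least order $\log^{d-1}(1/(b-a))$ in rank for thin annuli. Section 6 treats the Gaussian kernel.

## 2. Background

**2.1. Kernel functions.** Until Section 6, the kernel has the form

$$K(x,y)=A(|x-y|^2)+|x-y|^{2\nu}B(|x-y|^2),\tag{2.1}$$

where $A(z)=\sum A_jz^j$ and $B(z)=\sum B_jz^j$ are entire, $B_0\ne0$, $\nu>-d/2$, and $\nu\notin\{0,1,2,\dots\}$. We call $K$ *branched* if $\nu+d/2\notin\mathbb Z$. The class (2.1) contains the Riesz kernels $|x-y|^{-s}$ with $0<s<d$ and the Matérn kernels of noninteger order $\nu$. It also contains the test kernels $e^{2\pi i|x-y|}$ and $e^{2\pi i|x-y|}/|x-y|$ of [14], for which $\nu=\pm1/2$.

Write $\|f\|_F=\sup_F|f|$. For a complex measure $\mu$ on $\mathcal X$ with total variation $\|\mu\|$, define the potential

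$$u_\mu(y)=\int K(x,y)\,d\mu(x).$$

Functions that are holomorphic and bounded by one in a fixed complex neighborhood of a compact subset of $\mathbb R^d$ can be approximated on that set by polynomials of degree $n$ with error $Ce^{-cn}$ [12]. This applies to $K(\cdot,y)$ on $\mathcal X$, uniformly in $y\in\mathcal Y$, and to $u_\mu/\|\mu\|$ on $\mathcal S$. Let $r_*(\delta)$ be the least number of terms in a degenerate approximation $\sum_j\psi_j(x)\phi_j(y)$ of $K$ with accuracy $\delta$ in $\mathcal X\times\mathcal Y$. It follows that

$$r_*(\delta)\le C\log^d(1/\delta),\qquad\delta\le1/2.\tag{2.2}$$

**2.2. Proxy point method.** Let $M=K(X_0,Y_p)$. The method selects $X_{\rm id}\subset X_0$ and sets $M_{\rm id}=K(X_{\rm id},Y_p)$ and $U=MM_{\rm id}^\dagger$. With $U_i$ the $i$th row of $U$, its error functions are

$$e_i(y)=K(x_i,y)-U_iK(X_{\rm id},y),\qquad x_i\in X_0.$$

By an *ID with threshold* $\varepsilon$ we mean any selection for which

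$$\|e_i(Y_p)\|_2\le\varepsilon,\qquad|U_{ij}|\le C_{\rm qr},\qquad\|M_{\rm id}^\dagger\|_2\le(1+C_{\rm qr}^2|X_0|^2)/\varepsilon.\tag{2.3}$$

Strong rank-revealing QR [6], stopped at the first rank $k$ that meets the threshold, has these properties. Indeed, put $\gamma^2=1+C_{\rm qr}^2|X_0|^2$. The residual at rank $k-1$ has norm at most $\gamma\sigma_k(M)$, so $\sigma_k(M)\ge\varepsilon/\gamma$. The factorization also guarantees $\sigma_k(M_{\rm id})\ge\sigma_k(M)/\gamma$.

Given $X_0$ and $Y_p$, fix one such ID for each threshold, and define

$$E(\varepsilon)=\max_i\|e_i\|_{\mathcal Y},\qquad\operatorname{amp}(\varepsilon)=\sup_{\varepsilon'\ge\varepsilon}E(\varepsilon')/\varepsilon'.$$

The selection of proxy points in [14] aims to keep this amplification small.

Throughout, $L=\log(1/\varepsilon)$ is large, and $|X_0|,|Y_p|\le L^{p_0}$ for a fixed $p_0>3d$. We call $X_0$ *dense* if every point of $\mathcal X$ is within $L^{-3}$ of it, and likewise $Y_p$ in $\mathcal S$. Constants $C,c$ and the $o(1)$ terms may depend on $K,d,a,b,R,C_{\rm qr},p_0$ and on auxiliary parameters such as $\eta$. They are uniform over the point sets and the IDs.

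**2.3. Harmonic measure.** Let $I=[a^2,b^2]$ and $D=\widehat{\mathbb C}\setminus[0,1]$. Let $\chi$ be the harmonic function in $D\setminus I$ with boundary values $1$ on $I$ and $0$ on $[0,1]$.

The Schwarz–Christoffel integral $\int Q^{-1/2}dT$ maps the upper half-plane to a rectangle, taking $[0,1]$ and $I$ to opposite sides. By symmetry, $\chi$ has zero normal derivative on the other two sides, so it is linear on the rectangle. Hence $\chi$ decreases on $[b^2,\infty)$, and $\chi(R^2)=\theta\in(0,1)$. Opposite sides have equal length, so

$$\theta=\frac{\big(\int_{R^2}^\infty+\int_{-\infty}^0\big)Q^{-1/2}dT}{\int_1^{a^2}Q^{-1/2}dT}\asymp\frac1{\log(1/(b-a))}\qquad(b\downarrow a).\tag{2.4}$$

We use two standard facts [11].

- *Two-constants theorem.* If a holomorphic function is bounded by $m_1$ in a domain and by $m_0\le m_1$ on a part of the boundary with harmonic measure $\chi$, then it is bounded by $m_0^\chi m_1^{1-\chi}$.
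- *Bernstein–Walsh inequality.* A polynomial of degree at most $n$ satisfies $|p|\le e^{nV}\|p\|_F$, where $F$ is a nonpolar compact set and $V$ is the Green function of its exterior with pole at infinity.

**2.4. Related analyses.** Besides [14], upper bounds for proxy methods are known for the 3D Laplace kernel [15] and for complex-analytic kernels in the plane [7, 16]. Goodwill and Melia [4] use proxy shells that extend through the far field, with reciprocal radii at Chebyshev points. They motivate this choice by an earlier convergence proof that interpolates each angular mode in the radial variable. We also work mode by mode. We know of no previous lower bound or sharp exponent for a proxy annulus.

Power laws for the continuation of bounded holomorphic functions are classical; see [3, 5, 13] for numerical treatments and [1] for entire functions. They do not directly give lower bounds here, for two reasons. The extremal functions must be potentials of small sources in $\mathcal X$, and the particular functions $e_i$ produced by the algorithm must be shown to be nearly extremal. Section 4 addresses the first point and Section 3 the second.

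## 3. Reduction to a continuation problem

This section compares the error of the method with

$$\omega(\delta)=\sup\{\|u_\mu\|_{\mathcal Y}:\ \|\mu\|\le1,\ \|u_\mu\|_{\mathcal S}\le\delta\}.$$

The function $\omega$ is nondecreasing, and rescaling $\mu$ shows that $\omega(\delta)/\delta$ is nonincreasing. We use only the boundedness of $K$ and the polynomial approximation property of Subsection 2.1.

**3.1. Discretization.** Let $n=\lfloor L^{4/3}\rfloor$. Each of $\mathcal X$ and $\mathcal S$ is a union of balls of a fixed radius. Markov's inequality therefore gives $\|\nabla p\|\le Cn^2\|p\|$ on either set for polynomials of degree $n$. Nearby points in either set are joined within it by a path of length comparable to their distance. Since $n^2L^{-3}\to0$, the maximum of $|p|$ on either set is at most twice its maximum on a dense subset.

Suppose that $X_0$ is dense, and let $\Pi f$ be the least squares polynomial of degree $n$ for $f$ on $X_0$. Then $\Pi$ reproduces polynomials of degree $n$, and $\|\Pi f\|_{\mathcal X}\le2|X_0|^{1/2}\|f\|_{X_0}$. The identity $\int f\,d\mu^0=\int\Pi f\,d\mu$ defines a measure $\mu^0$ on $X_0$ that depends linearly on $\mu$. As $e^{-cn}$ is smaller than every power of $\varepsilon$,

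$$\|\mu^0\|\le L^C\|\mu\|,\qquad\|u_\mu-u_{\mu^0}\|_{\mathcal Y}\le\varepsilon^2\|\mu\|.\tag{3.1}$$

If $Y_p$ is dense, approximating $u_\mu$ by a polynomial on $\mathcal S$ similarly gives

$$\|u_\mu\|_{\mathcal S}\le2\|u_\mu\|_{Y_p}+\varepsilon^2\|\mu\|.\tag{3.2}$$

**3.2. Error of the ID.** Assume that $X_0$ is dense. Let $\omega_0(\delta)$ be the supremum of $\|u_\mu\|_{\mathcal Y}$ over measures on $X_0$ with $\|\mu\|\le1$ and $\|u_\mu(Y_p)\|_2\le\delta$. For $\delta\ge\varepsilon^2$, (3.1) and (3.2) give

$$\omega(\delta)\le L^C\omega_0(\delta)+\delta,\qquad\text{and}\qquad\omega_0(\delta)\le3\omega(\delta)\ \text{ if }Y_p\text{ is dense}.\tag{3.3}$$

Regard a measure $\mu$ on $X_0$ as a row vector, and consider the ID with threshold $\varepsilon'$. Then

$$u_\mu=\sum_i\mu_ie_i+u_{\mu'},\qquad\mu'=\mu U=u_\mu(Y_p)M_{\rm id}^\dagger,\tag{3.4}$$

where $\mu'$ is a measure on $X_{\rm id}$. Because $M_{\rm id}^\dagger M_{\rm id}$ is an orthogonal projection, $\|u_{\mu'}(Y_p)\|_2\le\|u_\mu(Y_p)\|_2$. By (2.3),

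$$\|\mu'\|\le\Xi\,\|u_\mu(Y_p)\|_2/\varepsilon',\qquad\Xi=|X_0|^{1/2}(1+C_{\rm qr}^2|X_0|^2)\le L^C.$$

If $\mu$ is admissible for $\omega_0(\delta)$, then $\varepsilon'\mu'/(\Xi\delta)$ is admissible for $\omega_0(\varepsilon'/\Xi)$. Therefore

$$\frac{\omega_0(\delta)}\delta\le\frac{E(\varepsilon')}\delta+\frac{\omega_0(\varepsilon'/\Xi)}{\varepsilon'/\Xi}.\tag{3.5}$$

For $\delta\ge\varepsilon$, take $\varepsilon'=2\Xi\delta$. Then (3.5) says that doubling $\delta$ lowers $\omega_0(\delta)/\delta$ by at most $2\Xi\operatorname{amp}(\varepsilon)$. After $O(L)$ doublings from $\delta=\varepsilon$ we have $\delta\ge1$, where $\omega_0(\delta)/\delta\le\sup|K|$. Together with (3.3), this proves (3.6) below.

Now let $Y_p$ be dense. At a threshold $\varepsilon'\ge\varepsilon$, each $e_i$ is the potential of a measure of norm at most $1+C_{\rm qr}|X_0|$, and $\|e_i\|_{\mathcal S}\le3\varepsilon'$ by (3.2). Thus $E(\varepsilon')\le L^C\omega(\varepsilon')$, which proves (3.7). Finally, (3.5) with $\varepsilon'=\varepsilon$, combined with (3.3), proves (3.8).

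**PROPOSITION 3.1.** *If $X_0$ is dense, then for any $Y_p\subset\mathcal S$,*

$$\omega(\varepsilon)/\varepsilon\le L^C(\operatorname{amp}(\varepsilon)+1).\tag{3.6}$$

*If $Y_p$ is also dense, then*

$$\operatorname{amp}(\varepsilon)\le L^C\omega(\varepsilon)/\varepsilon,\tag{3.7}$$

$$\omega(\delta)\le L^C\big(E(\varepsilon)+\delta\,\omega(\varepsilon)/\varepsilon\big)+\delta\qquad(\varepsilon^2\le\delta\le\varepsilon).\tag{3.8}$$

## 4. Error analysis

We now show that $\omega(\delta)=\delta^{\theta+o(1)}$ for branched kernels. Write $x=s\hat x$ and $y=t\hat y$ with unit vectors $\hat x,\hat y$, and put $\tau=s^2$ and $T=t^2$. Set $\Sigma=[0,1]$ if $K$ is branched and $\Sigma=\{0\}$ otherwise. All constants in this section are independent of the angular degree $\ell$.

**4.1. Angular modes.** Let $\sigma$ be normalized surface measure on the unit sphere. Let $d_\ell\asymp(\ell+1)^{d-2}$ be the dimension of the space of spherical harmonics of degree $\ell$. Let $P_\ell$ be the corresponding Gegenbauer polynomial, normalized so that $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. Define $k_\ell$ by

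$$K(x,y)=\sum_{\ell\ge0}d_\ell\,(s/t)^\ell k_\ell(\tau,T)P_\ell(\hat x\cdot\hat y).\tag{4.1}$$

For a pure power $|x-y|^{2\lambda}$, the Gegenbauer generating function and connection formula [10, (18.12.4), (18.18.16)] give

$$k_\ell=T^\lambda\sum_{n\ge0}c^\lambda_{\ell n}(\tau/T)^n,\qquad c^\lambda_{\ell n}=\frac{(-\lambda)_{\ell+n}}{(d/2)_{\ell+n}}\,\frac{(1-\lambda-d/2)_n}{n!}.\tag{4.2}$$

Here $(\cdot)_n$ is the rising factorial. For $d=2$, the formula is just the product of two binomial series.

For $\lambda>-d/2$, the two fractions are bounded in modulus by $\max(1,2^\lambda)$ and $\max(1,2^{\lambda+d/2-1})$. This follows from $(d/2)_m\ge m!$ and from $|\binom zm|\le2^z$ for $z\ge0$. Hence $|c^{\nu+j}_{\ell n}|$ and $|c^j_{\ell n}|$ are at most $C4^j$. Summing (4.2) over the Taylor series of $A$ and $B$ thus gives absolutely convergent series for $|\tau|<T$. They split into three parts.

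The series for $A$ gives a function $H_\ell(\tau,T)$ with no negative powers of $T$, since $c^j_{\ell n}=0$ for $n>j$. The terms $B_jc^{\nu+j}_{\ell n}\tau^nT^{j-n}$ with $n<j$ give a function $\tilde H_\ell(\tau,T)$. Both are entire in $\mathbb C^2$ and locally bounded uniformly in $\ell$.

For the remaining terms, (4.2) gives

$$B_jc^{\nu+j}_{\ell,n+j}=\frac{\beta_j\,c^\nu_{\ell n}}{(n+1)_j(n+\ell+d/2)_j},\qquad\beta_j=B_j(\nu+1)_j(\nu+d/2)_j.$$

To sum them, we use Volterra operators in the spirit of the transmutations of Bergman and Vekua:

$$J_\ell h(\tau)=\tau\int_0^1\!\!\int_0^1h(\tau vw)\,w^{\ell+d/2-1}\,dv\,dw,\qquad W_\ell=\sum_{j\ge0}\beta_jJ_\ell^j.$$

Since $J_\ell\tau^n=\tau^{n+1}/((n+1)(n+\ell+d/2))$, we obtain

$$k_\ell=H_\ell+T^\nu(\tilde H_\ell+G_\ell),\qquad G_\ell(\cdot,T)=W_\ell\big[F_\ell(\cdot/T)\big],\qquad F_\ell(z)=\sum_nc^\nu_{\ell n}z^n.\tag{4.3}$$

The operators $W_\ell$ and their inverses are uniformly bounded, both on $C[0,1]$ and on the bounded holomorphic functions in any convex domain that contains $0$ and lies in $|\tau|\le2$. To see this, note first that $|J_\ell^jh(\tau)|\le\|h\|\,|\tau|^j/j!^2$ by induction. The power series $\sum\gamma_jX^j$ with finite norm $\sum|\gamma_j|2^j/j!^2$ form a commutative Banach algebra. Its generator $X$ has spectral radius zero, so its only character is the constant term. The series $\sum\beta_jX^j$ belongs to the algebra because $B$ is entire, and it is invertible because $\beta_0\ne0$. Substituting $J_\ell$ for $X$ does not increase norms, which proves the claim.

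Each $F_\ell$ is a hypergeometric function, holomorphic in $\mathbb C\setminus[1,\infty)$. For $\ell>\nu$, Euler's integral reads

$$F_\ell(z)=\frac{\Gamma(d/2)}{\Gamma(-\nu)\Gamma(\nu+d/2)}\int_0^1v^{\ell-\nu-1}\big[(1-v)(1-zv)\big]^{\nu+d/2-1}dv.$$

So the $F_\ell$ are locally bounded in this slit plane, uniformly in $\ell$. If $K$ is not branched, they are polynomials of bounded degree with bounded coefficients. In either case, $G_\ell(\tau,\cdot)$ extends holomorphically to $\mathbb C\setminus\Sigma$ and is locally bounded there, uniformly in $\ell$ and $\tau\in[0,1]$.

**4.2. Upper bound.** In this subsection only, set $\chi\equiv1$ and $\theta=1$ if $K$ is not branched. For $\|\mu\|\le1$ and a direction $\hat y$, let

$$v_\ell(T)=\int s^\ell k_\ell(\tau,T)P_\ell(\hat x\cdot\hat y)\,d\mu(x)=t^\ell\int u_\mu(t\xi)P_\ell(\xi\cdot\hat y)\,d\sigma(\xi).\tag{4.4}$$

By (4.3), each such function has the form $v=h+T^\nu g$. Here $h$ is entire, $g$ is holomorphic in $\mathbb C\setminus\Sigma$, and both obey local bounds independent of $\mu$, $\hat y$, and $\ell$. We claim that for each $0<\theta'<\theta$,

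$$\|v\|_{[b^2,R^2]}\le C\|v\|_I^{\theta'}.\tag{4.5}$$

The function $v$ need not be single-valued in $\mathbb C\setminus\Sigma$, so we first remove $h$ by differentiation. Suppose that $\|v\|_I\le\delta$ with $\delta$ small, and fix a small $\eta>0$. On $[a^2,R^2]$, the quantities $|h^{(N)}|/N!$ decay faster than any exponential in $N$, uniformly in $h$. They are therefore at most $\delta$ for some positive integer $N=o(\log(1/\delta))$.

The two-constants theorem in a neighborhood of $I$, slit along $I$, gives $|v|\le C\delta^{1-\eta}$ in a smaller fixed neighborhood. By Cauchy's estimate,

$$\|v^{(j)}\|_I/j!\le C^{j+1}\delta^{1-\eta},\qquad j\ge0.\tag{4.6}$$

Now consider

$$\tilde g=T^{-\nu}\frac{(v-h)^{(N)}}{N!}=\sum_{j=0}^N\binom\nu jT^{-j}\frac{g^{(N-j)}}{(N-j)!}.$$

This function is single-valued in $\mathbb C\setminus\Sigma$. It is bounded by $C^N$ on any fixed compact subset and by $C^N\delta^{1-\eta}$ on $I$.

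Let $\chi_\rho$ be the harmonic measure of $I$ in $\{|T|<1/\rho,\ \operatorname{dist}(T,\Sigma)>\rho\}\setminus I$. As $\rho\downarrow0$, it increases to $\chi$, since isolated points are removable for bounded harmonic functions. By Dini's theorem we can fix $\rho$ so that $\chi_\rho\ge\theta-\eta$ on $[b^2,R^2]$. The two-constants theorem then bounds $|\tilde g|$, and hence $|v^{(N)}|/N!$, by $C^N\delta^{(1-\eta)(\theta-\eta)}$ on this interval.

Taylor's formula at $b^2$, with (4.6) for the terms of order below $N$, gives a bound of the same form for $|v|$. Since $C^N=\delta^{-o(1)}$ and $\eta$ is arbitrary, (4.5) follows for small $\|v\|_I$. Otherwise it follows from the uniform bound on $v$.

If $\|u_\mu\|_{\mathcal S}\le\delta$, then $\|v_\ell\|_I\le b^\ell\delta$ by (4.4). For $b\le t\le R$, (4.1) and (4.5) give

$$|u_\mu(t\hat y)|\le\sum_\ell d_\ell t^{-\ell}|v_\ell(t^2)|\le C\delta^{\theta'}\sum_\ell d_\ell\,b^{-\ell(1-\theta')}\le C\delta^{\theta'}.$$

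This proves the following bound.

**PROPOSITION 4.1.** *As $\delta\to0$, $\omega(\delta)\le\delta^{\theta-o(1)}$ for branched kernels, and $\omega(\delta)\le\delta^{1-o(1)}$ for the other kernels (2.1).*

**4.3. Sources with a prescribed potential.** Let $K$ be branched, fix $0<\eta\le1$, and let $\ell\le L$. Given $g$ in $H^\infty(D)$, the space of bounded holomorphic functions on $D$, we seek a source whose $\ell$th mode is close to $T^\nu g(T)$. We first construct an analytic functional and then replace it by a measure.

Let $\mathcal E(\rho)$ be the open Bernstein ellipse with parameter $\rho$ for an interval $[\tau_0,1]$. Fix $1<r_1<\min(a^2,2)$. Choose $\rho_1>1$ so that $\mathcal E(\rho_1^2)\subset\{|\tau|\le r_1\}$ for every $\tau_0\in(0,1)$. Put $\rho=\rho_1^{\eta/6}$, and take $\tau_0>0$ so small that $\mathcal E=\mathcal E(\rho)$ contains $0$.

Suppose that $\Theta=\sum\Theta_nz^n$ is holomorphic in $\mathbb C\setminus[1,\infty)$ and that $h=\sum h_n\tau^n$ is holomorphic in $\mathcal E$. Their Hadamard product $\sum\Theta_nh_n\tau^n$ is continued to any slightly smaller ellipse $\mathcal E'\ni0$ by

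$$\frac1{2\pi i}\oint_{\partial\mathcal E'}h(\zeta)\,\Theta(\tau/\zeta)\,\frac{d\zeta}\zeta,\tag{4.7}$$

because convexity gives $\tau/\zeta\notin[1,\infty)$. For $\tau$ in a compact subset of $\mathcal E'$, only the values of $\Theta$ on a compact subset of the slit plane are used.

Since $K$ is branched, no $c^\nu_{\ell n}$ vanishes. By (4.2), $1/c^\nu_{\ell n}$ is the $n$th coefficient of ${}_2F_1(1,1;1-\nu-d/2;z)$ times the $(\ell+n)$th coefficient of $\Psi(z)={}_2F_1(d/2,1;-\nu;z)$. The latter is the $n$th coefficient of

$$\Psi_\ell(z)=\frac1{2\pi i}\oint\frac{\Psi(\zeta)\,d\zeta}{\zeta^\ell(\zeta-z)}.$$

The contour can be chosen in the slit plane so that it encloses a given compact set and the disk $|\zeta|\le e^{-\eta/4}$. Hence $|\Psi_\ell|\le Ce^{\eta L/4}$ on that set.

Let $\mathcal T_\ell h$ be obtained by dividing the $n$th Taylor coefficient of $W_\ell^{-1}h$ by $c^\nu_{\ell n}$. Fix a curve $\gamma\subset\mathcal E$ around $[0,1]$, and define

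$$\mathcal F_g(h)=\frac1{2\pi i}\oint_\gamma(\mathcal T_\ell h)(\tau)\,g(\tau)\,\frac{d\tau}\tau.$$

The bound on $W_\ell^{-1}$ and two applications of (4.7) give

$$|\mathcal F_g(h)|\le Ce^{\eta L/4}\|g\|_D\|h\|_{\mathcal E}.\tag{4.8}$$

For $T\in[a^2,R^2]$, (4.3) gives $\mathcal T_\ell G_\ell(\cdot,T)=T/(T-\tau)$. Taking the residue outside $\gamma$, we find

$$\mathcal F_g(G_\ell(\cdot,T))=g(T).\tag{4.9}$$

Next we remove the entire parts of $k_\ell$. There is an $N=o(L)$ such that $H_\ell$ and $\tilde H_\ell$ are within $e^{-3L}$ of their Taylor polynomials in $\tau$ of degree $N-1$, for $|\tau|\le2$, $T\in[a^2,R^2]$, and all $\ell$. Let $\mathcal Z_\ell$ consist of the $g$ with $\mathcal F_g(\tau^n)=0$ for $0\le n<N$. For such $g$, (4.3), (4.8), and (4.9) give

$$|\mathcal F_g(k_\ell(\cdot,T))-T^\nu g(T)|\le Ce^{\eta L/4-3L}\|g\|_D.$$

Finally, let $\Pi_m$ truncate the Chebyshev series on $[\tau_0,1]$ at degree $m=\lceil3L/\log\rho_1\rceil$. The usual bounds on Chebyshev coefficients give

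$$\|\Pi_mh\|_{\mathcal E}\le CLe^{\eta L/2}\|h\|_{[\tau_0,1]},\qquad\|h-\Pi_mh\|_{\mathcal E}\le Ce^{-3L}\|h\|_{\mathcal E(\rho_1^2)}.$$

The first bound holds for continuous $h$. By (4.8), it shows that $h\mapsto\mathcal F_g(\Pi_mh)$ is a measure $\lambda_g$ on $[\tau_0,1]$ of norm at most $CLe^{3\eta L/4}\|g\|_D$. The second holds for holomorphic $h$, and it applies to $k_\ell(\cdot,T)$, which is uniformly bounded for $|\tau|\le r_1$. The radius $b$ played no role. We have proved the following lemma.

**LEMMA 4.2.** *Let $K$ be branched and $0<\eta\le1$. There are $\tau_0\in(0,1)$ and $N=o(L)$, independent of $b$, with the following property. For large $L$ and each $\ell\le L$, there are a subspace $\mathcal Z_\ell\subset H^\infty(D)$ of codimension at most $N$ and a linear map $g\mapsto\lambda_g$ from $\mathcal Z_\ell$ to measures on $[\tau_0,1]$ such that*

$$\|\lambda_g\|\le e^{\eta L}\|g\|_D,\qquad\Big|\int k_\ell(\tau,T)\,d\lambda_g(\tau)-T^\nu g(T)\Big|\le e^{-2L}\|g\|_D\quad(a^2\le T\le R^2).$$

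If $Y$ is a spherical harmonic of degree $\ell$, then by (4.1),

$$d\mu=s^{-\ell}Y(\hat x)\,d\lambda_g(\tau)\,d\sigma(\hat x)\quad\text{has potential}\quad u_\mu(y)=t^{-\ell}Y(\hat y)\int k_\ell(\tau,T)\,d\lambda_g(\tau).\tag{4.10}$$

**4.4. Lower bound.** Let $K$ be branched, and fix $\eta>0$ with $\theta+3\eta<1$. We need a function $g\in\mathcal Z_0$ that is small on $I$ and large near $R^2$. We obtain it by the splitting used to construct Faber polynomials.

Let $w$ map $D\setminus I$ conformally onto an annulus $q<|w|<1$, with $|w|=q^\chi$. Put $n=\lfloor L/\log(1/q)\rfloor$. For a polynomial $p$ of degree at most $N$, define

$$f=w^np(w),\qquad f_1(T)=\frac1{2\pi i}\oint_{\chi=1-\eta}\frac{f(\zeta)}{T-\zeta}\,d\zeta,\qquad g=f-f_1.$$

The contour winds once around $I$, and $T$ is initially outside it. By Cauchy's formula, $g$ extends holomorphically to the interior of the contour, and so belongs to $H^\infty(D)$. The map $p\mapsto g$ is linear on a space of dimension $N+1$. We can therefore choose $p$ so that $g\in\mathcal Z_0$ and $\max_{|w|\le1}|p|=1$.

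Then $|f|\le C\varepsilon^\chi$, and hence $|f_1|\le C\varepsilon^{1-\eta}$ wherever $\chi\le1-2\eta$. The maximum principle inside the curve $\chi=1-2\eta$ gives

$$\|g\|_D\le C,\qquad\|g\|_I\le C\varepsilon^{1-2\eta}.$$

Let $I'=\{T\in[b^2,R^2]:\chi(T)\le\theta+\eta\}$. Its image $w(I')$ is a fixed arc, so $\|p\|_{w(I')}\ge C^{-N}$ by the Bernstein–Walsh inequality. Since $N=o(L)$,

$$\|g\|_{I'}\ge C^{-N}\varepsilon^{\theta+\eta}-C\varepsilon^{1-\eta}\ge\varepsilon^{\theta+2\eta}.$$

Apply (4.10) to $\varepsilon^{3\eta}g$, with $\ell=0$ and $Y=1$. For small $\varepsilon$, this gives a radial measure with

$$\|\mu\|\le1,\qquad\|u_\mu\|_{\mathcal S}\le\varepsilon,\qquad\|u_\mu\|_{\mathcal Y}\ge\varepsilon^{\theta+6\eta}.$$

Since $\eta$ is arbitrary, Proposition 4.1 now yields

$$\omega(\delta)=\delta^{\theta+o(1)}.\tag{4.11}$$

For dense point sets, (3.7) and Proposition 4.1 bound $E(\varepsilon)$ from above. For the reverse bound, take $\delta=\varepsilon^{1+\eta}$ in (3.8). The left side is $\varepsilon^{\theta+\theta\eta+o(1)}$. The terms on the right that do not involve $E$ are at most $\varepsilon^{\theta+\eta+o(1)}$, which is negligible because $\theta<1$. Thus $E(\varepsilon)\ge\varepsilon^{\theta+\theta\eta+o(1)}$ for every small $\eta$, and the main result follows.

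**THEOREM 4.3 (Error of the proxy annulus).** *Consider the domains (1.1) and a kernel (2.1). Let $X_0\subset\mathcal X$ and $Y_p\subset\mathcal S$ be dense, with at most $L^{p_0}$ points each. As $\varepsilon\to0$, every ID with threshold $\varepsilon$, in the sense of (2.3), satisfies*

$$E(\varepsilon)=\varepsilon^{\theta+o(1)}\quad\text{if }\nu+d/2\notin\mathbb Z,\qquad\qquad E(\varepsilon)\le\varepsilon^{1-o(1)}\quad\text{if }\nu+d/2\in\mathbb Z,$$

*where $\theta\in(0,1)$ is given by (1.2).*

## 5. Limits of proxy point selection

In this section $K$ is branched.

**5.1. Arbitrary proxy points in the annulus.** We now drop the assumption that $Y_p$ is dense. Inequality (3.6) still holds, and with (4.11) it gives $\operatorname{amp}(\varepsilon)\ge\varepsilon^{\theta-1+o(1)}$.

Next consider the constant in Theorem 4.1 of [14]. Let $\Phi=(\phi_1,\dots,\phi_r)^T$ be basis functions whose span has uniform distance at most $\varepsilon_*\le\varepsilon$ from every $K(x,\cdot)$ on $\mathcal Y$. Suppose that $\Phi(Y_p)$ has rank $r$. The operator $\mathcal Lf=f(Y_p)\Phi(Y_p)^\dagger\Phi$ reproduces this span, and its Lebesgue constant is

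$$\Lambda=\sup_{y\in\mathcal Y}\|\Phi(Y_p)^\dagger\Phi(y)\|_1.$$

Therefore $\|u_\mu-\mathcal Lu_\mu\|_{\mathcal Y}\le(1+\Lambda)\varepsilon\|\mu\|$ and $\|\mathcal Lu_\mu\|_{\mathcal Y}\le\Lambda\|u_\mu\|_{\mathcal S}$. It follows that $\omega(\varepsilon)\le(1+2\Lambda)\varepsilon$, which bounds $\Lambda$ from below.

Lastly, one could reweight the columns of $M$ or lower the threshold. Any such variant computes $U=MZ$ for some matrix $Z$. Fix $0<\eta<1$ and put $\delta=\varepsilon^{1+\eta}$. By (4.11) and (3.1), there is a measure $\mu$ on $X_0$ with

$$\|\mu\|\le1,\qquad\|u_\mu\|_{\mathcal S}\le\delta,\qquad\|u_\mu\|_{\mathcal Y}\ge\delta^{\theta+o(1)}.$$

We must have $\|\mu\|>\varepsilon^\eta$, since otherwise $\|u_\mu\|_{\mathcal Y}\le\varepsilon^\eta\omega(\varepsilon)=\varepsilon^{\theta+\eta+o(1)}$. Rescale so that $\|\mu\|=1$. Then $\|u_\mu\|_{\mathcal S}\le\varepsilon$, and the lower bound in $\mathcal Y$ persists.

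Choose a column vector $z$ with $|z_i|\le1$ and $\mu z=1$, and set $\tilde M=M-z\,u_\mu(Y_p)$. Then $\mu\tilde M=0$. If $U=\tilde MZ$, it follows that $\mu U=0$, so $u_\mu=\sum\mu_ie_i$ and $\max_i\|e_i\|_{\mathcal Y}\ge\|u_\mu\|_{\mathcal Y}$. Letting $\eta$ tend to zero slowly, we obtain the third part of the following theorem.

**THEOREM 5.1 (Lower bounds for any selection).** *Consider the domains (1.1) and a branched kernel. Let $X_0$ be dense and $Y_p\subset\mathcal S$ arbitrary, with at most $L^{p_0}$ points each. As $\varepsilon\to0$:*

1. *$\operatorname{amp}(\varepsilon)\ge\varepsilon^{\theta-1+o(1)}$.*
2. *For any $r$ basis functions with accuracy $\varepsilon_*\le\varepsilon$ and $\operatorname{rank}\Phi(Y_p)=r$, the Lebesgue constant satisfies $\Lambda\ge\varepsilon^{\theta-1+o(1)}$.*
3. *There is a matrix $\tilde M$, entrywise within $\varepsilon$ of $K(X_0,Y_p)$, such that $\max_i\|e_i\|_{\mathcal Y}\ge\varepsilon^{\theta+o(1)}$ for every $X_{\rm id}$ and every $U$ of the form $\tilde MZ$.*

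By contrast, $r$ points that maximize $|\det\Phi(Y_p)|$ over all of $\mathcal Y$ give $\Lambda\le r$ by Cramer's rule. Restricting the search in [14] to an annulus thus replaces a power of $\log(1/\varepsilon)$ by a power of $1/\varepsilon$. Part 3 concerns the worst perturbation of a given size and makes no claim about typical rounding errors.

The sources in Subsection 4.4 are radial. Part 2 therefore remains valid whenever $\mathcal X$ contains the unit ball, $Y_p\subset\mathcal S\cap\mathcal Y$, and $\mathcal Y$ meets every sphere $|y|=t$ with $b\le t\le R$. This covers square annuli, although the exponent need not be sharp for them.

**5.2. Approximation rank.** In exact arithmetic, any accuracy can be reached by lowering the threshold. We now estimate the rank that this requires. Let $X_0$ and $Y_p$ be dense, fix $a$ and $R$, and put $\Delta=\log(1/(b-a))$.

The function $\phi(T)=(\sqrt T-\sqrt{T-1})^2$ maps $D$ conformally onto the unit disk. It maps $I$ to an interval of length comparable to $b-a$. Let $g=p\circ\phi$, where $p$ has degree at most $n=\lfloor L/(16\Delta)\rfloor$. If $b$ is close enough to $a$, the Bernstein–Walsh inequality gives

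$$\|g\|_D\le(b-a)^{-2n}\|g\|_I\le e^{L/8}\|g\|_I.\tag{5.1}$$

Apply Lemma 4.2 with $\eta=1/8$. Choose $\kappa\in(0,1]$, independent of $b$, so that $(R/\sqrt{\tau_0})^\kappa\le e^{1/8}$. For each $\ell\le\kappa L$, take an orthonormal basis $Y_{\ell j}$ of spherical harmonics and functions $g_{\ell j}\in\mathcal Z_\ell$ of the above form. Let $\mu$ be the sum of the corresponding measures (4.10). For large $L$, the families $(g_{\ell j})$ form a linear space of dimension at least

$$(n+1-N)\sum_{\ell\le\kappa L}d_\ell\ge c_0L^d/\Delta,$$

where $c_0>0$ is independent of $b$.

Suppose that $|X_{\rm id}|<c_0L^d/\Delta$. Then some nonzero family satisfies the linear equations $\mu^0U=0$. Normalize it so that $\max\|g_{\ell j}\|_D=1$. Lemma 4.2 gives $\|\mu\|\le L^Ce^{L/4}$. Take the inner product of $u_\mu$ with the harmonic $Y_{\ell j}$ at which the maximum is attained. By (4.10) and (5.1),

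$$\|u_\mu\|_{\mathcal S}\ge R^{-\kappa L}(ce^{-L/8}-e^{-2L})\ge ce^{-L/4}.$$

On the other hand, (3.4) gives $u_{\mu^0}=\sum\mu^0_ie_i$, so $\|u_{\mu^0}\|_{Y_p}\le\varepsilon\|\mu^0\|$. Then (3.1) and (3.2) give $\|u_\mu\|_{\mathcal S}\le L^Ce^{-3L/4}$, a contradiction for large $L$.

Hence $|X_{\rm id}|\ge c_0L^d/\Delta$. By (2.2), (2.4), and Theorem 4.3, the accuracy actually achieved needs only $r_*(E(\varepsilon))\le C_0(L/\Delta)^d$ terms, with $C_0$ independent of $b$. Dividing gives the following result.

**THEOREM 5.2 (Excess rank).** *Fix a branched kernel and radii $1<a<R$. There are $c>0$ and $b_0>a$ such that, for each $b\in(a,b_0]$ and all sufficiently small $\varepsilon$ (depending on $b$), every ID in Theorem 4.3 satisfies*

$$|X_{\rm id}|\ge c\,\log^{d-1}\!\Big(\frac1{b-a}\Big)\;r_*(E(\varepsilon)).$$

## 6. Gaussian kernels

Let $K(x,y)=e^{-\alpha|x-y|^2}$ with $\alpha>0$, and allow $R=\infty$. The complex extension of $K(\cdot,y)$ is bounded by $e^{\alpha|\operatorname{Im}x|^2}$ for every real $y$, so Section 3 still applies. We estimate $\omega$ by polynomial extrapolation, as is done for entire functions in [1]. For $t\ge b$, the Green function of the exterior of $[-b,-a]\cup[a,b]$ is

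$$V(t)=\tfrac12\operatorname{arccosh}\frac{2t^2-a^2-b^2}{b^2-a^2},\qquad\log(t/b)\le V(t)\le\log t+C.$$

Suppose that $\|\mu\|\le1$ and $\|u_\mu\|_{\mathcal S}\le\varepsilon$. Let $n$ be the least integer with $(2\alpha b)^n/n!\le\varepsilon$, so that $n\log n\sim L$. Expanding $e^{2\alpha x\cdot y}$ shows that $e^{\alpha t^2}u_\mu(y)$ is within $\varepsilon(t/b)^ne^{2\alpha t}$ of a polynomial of degree less than $n$. This polynomial is at most $C\varepsilon$ on $\mathcal S$. The Bernstein–Walsh inequality on each line through the origin gives

$$|u_\mu(y)|\le C\varepsilon\exp\big(nV(t)+2\alpha t-\alpha t^2\big),\qquad t\ge b.\tag{6.1}$$

For the reverse estimate, let $n$ be even. Let $\varphi$ be the $n$-fold convolution of a fixed smooth even probability density, rescaled to have support in $|x|\le1/n$. Then $\varphi$ is supported in $\mathcal X$, and its derivatives of order $j\le n$ have $L^1$ norm at most $(Cn)^j$. Let $p(y)$ be the Chebyshev polynomial of degree $n/2$, evaluated at $(2|y|^2-a^2-b^2)/(b^2-a^2)$. The measure

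$$d\mu=e^{\alpha|x|^2}\,p\big(-\nabla/(2\alpha)\big)\varphi\,dx$$

has norm at most $(C_1n)^n$. Integration by parts gives

$$u_\mu(y)=e^{-\alpha t^2}p(y)\int e^{2\alpha x\cdot y}\varphi(x)\,dx.$$

The integral lies between $1$ and $e^{2\alpha t}$. Moreover, $|p|\le1$ on $\mathcal S$, and $p(y)=\cosh(nV(t))$ for $t\ge b$. Take the largest even $n$ with $(C_1n)^n\le1/\varepsilon$, so that again $n\log n\sim L$. Multiplying $\mu$ by $c\varepsilon$ gives

$$\omega(\varepsilon)\ge c\varepsilon\sup_{b\le t\le R}\exp\big(nV(t)-\alpha t^2\big).\tag{6.2}$$

For finite $R$, the largest exponents in (6.1) and (6.2) are $nV(R)+O(1)$. For $R=\infty$, they are $\frac n2\log n+O(n)$, so (4.11) holds with $\theta=1/2$. Proposition 3.1 and the deductions from (4.11) in Subsections 4.4 and 5.1 now give the following.

**THEOREM 6.1 (Gaussian kernels).** *Let $K(x,y)=e^{-\alpha|x-y|^2}$. Let $X_0$ be dense and $Y_p\subset\mathcal S$, with at most $L^{p_0}$ points each.*

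1. *If $R=\infty$, the conclusions of Theorem 5.1 hold with $\theta=1/2$. If $Y_p$ is also dense, then $E(\varepsilon)=\varepsilon^{1/2+o(1)}$.*
2. *If $R<\infty$, then $\operatorname{amp}(\varepsilon)\ge\exp\big((V(R)+o(1))L/\log L\big)$, with equality when $Y_p$ is dense.*

## 7. Conclusion

For branched kernels and for the Gaussian, the search for proxy points in [14] cannot be confined to a fixed annulus inside the far field without an amplification that exceeds every power of $\log(1/\varepsilon)$. For branched kernels on concentric domains, the fraction of digits retained is exactly the harmonic measure (1.2), whatever the smoothness or length scale of the kernel.

These results are asymptotic. The $o(1)$ terms depend on the kernel, and the theorems do not predict the error at a particular moderate threshold. The analysis does not cover logarithmic singularities or kernels with complex singularities, such as the inverse multiquadric. The sharp exponent for boxes is also left open.

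## REFERENCES

[1] D. Batenkov, L. Demanet, and H. N. Mhaskar, *Stable soft extrapolation of entire functions*, arXiv:1806.09749, 2018.

[2] H. Cheng, Z. Gimbutas, P. G. Martinsson, and V. Rokhlin, *On the compression of low rank matrices*, SIAM J. Sci. Comput., 26 (2005), pp. 1389–1404.

[3] L. Demanet and A. Townsend, *Stable extrapolation of analytic functions*, Found. Comput. Math., 19 (2019), pp. 297–331.

[4] T. Goodwill and O. Melia, *A kernel-independent precorrected-FFT method*, arXiv:2610.12821, 2026.

[5] Y. Grabovsky and N. Hovsepyan, *Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces*, arXiv:1907.13325, 2019.

[6] M. Gu and S. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[7] M. Lepilov and J. Xia, *Accuracy analysis of the proxy point method with applications to some Toeplitz matrices*, arXiv:2605.24231, 2026.

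[8] P. G. Martinsson and V. Rokhlin, *A fast direct solver for boundary integral equations in two dimensions*, J. Comput. Phys., 205 (2005), pp. 1–23.

[9] V. Minden, A. Damle, K. L. Ho, and L. Ying, *Fast spatial Gaussian process maximum likelihood estimation via skeletonization factorizations*, Multiscale Model. Simul., 15 (2017), pp. 1584–1611.

[10] *NIST Digital Library of Mathematical Functions*, https://dlmf.nist.gov.

[11] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[12] J. Siciak, *On some extremal functions and their applications in the theory of analytic functions of several complex variables*, Trans. Amer. Math. Soc., 105 (1962), pp. 322–357.

[13] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT, 60 (2020), pp. 901–915.

[14] X. Xing and E. Chow, *Interpolative decomposition via proxy points for kernel matrices*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 221–243.

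[15] X. Xing and E. Chow, *Error analysis of an accelerated interpolative decomposition for 3D Laplace problems*, arXiv:1811.00131, 2018.

[16] X. Ye, J. Xia, and L. Ying, *Analytical low-rank compression via proxy point selection*, arXiv:1903.08821, 2019.

[17] L. Ying, *A kernel independent fast multipole algorithm for radial basis functions*, J. Comput. Phys., 213 (2006), pp. 451–457.
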